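# Moment and Confidence Limits of Accelerated Randomized Coordinate Descent with Predetermined Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract:** Nesterov accelerated randomized coordinate descent (NARCD) reaches relative mean-square accuracy $\varepsilon$ in $O(n\lambda^{-1/2}T)$ steps on a least-squares problem with $n$ unit columns. Here $T=\ln(1/\varepsilon)$, $\varepsilon\le 1/2$, and $\lambda$ bounds the nonzero eigenvalues of $A^TA$ from below. We determine how far this guarantee can be strengthened by linear methods with predetermined scalar coefficients and independent uniform sampling. For the $p$th moment, $p\ge2$, the optimal number of steps is $\Theta(n\max\{\sqrt{p/\lambda},p\}T)$, and a damped NARCD attains it. For failure probability $e^{-L}$, the same method needs $O(n(\sqrt{T(T+L)/\lambda}+T+L))$ steps. We prove that this is optimal in the class up to a factor $O(\Lambda^2)$, where $\Lambda=\ln(nL/\lambda)$, provided that $n\ge C\Lambda^2$, $L\ge C\Lambda^4T$ and rank-deficient matrices are allowed. The lower bounds permit arbitrary parameter schedules and unlimited memory. They do not cover coefficients that adapt to the data or to the sampled indices.

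**Keywords:** Nesterov acceleration; coordinate descent; lower bound; higher moments; high-probability complexity

**MSC:** 65F10; 65F20; 68W20

## 1. Introduction

We study the least-squares problem
$$\min_x\|b-Ax\|^2,\qquad A\in\mathbb R^{m\times n},\quad m\ge n\ge2. \tag{1}$$
For $0<\lambda\le1$, let $\mathcal A(n,\lambda)$ be the set of matrices with $n$ unit columns $A_1,\dots,A_n$ whose nonzero singular values are at least $\sqrt\lambda$. Let $x^*$ be any solution of (1). The randomized coordinate descent (RCD) method [1] draws independent uniform indices $i(0),i(1),\dots$ and sets
$$x_{k+1}=x_k+\langle A_{i(k)},b-Ax_k\rangle e_{i(k)}.$$

Wang, Li, Bao and Zhang [2] analyze two modifications of RCD. One is the heavy ball method RCDm of [3]. The other, NARCD, follows [4,5]; see also [6]. Their analysis of NARCD gives
$$E\|A(x_k-x^*)\|^2\le\frac{4\|A(x_0-x^*)\|^2}{(\sigma_1^k-\sigma_2^k)^2},\qquad \sigma_{1,2}=1\pm\frac{\sqrt\lambda}{2n}. \tag{2}$$
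(Formula (11) of [2] omits a weight $(AA^T)^+$ that is present in its proof. We quote what the proof yields.)

Bound (2) concerns the second moment. Throughout, let
$$T=\ln(1/\varepsilon),\qquad L=\ln(1/\delta),\qquad 0<\varepsilon\le1/2,\quad 0<\delta\le1/e.$$
By Markov's inequality, NARCD has relative error at most $\varepsilon$ with probability at least $1-\delta$ after $O(n(T+L)/\sqrt\lambda)$ steps. It is natural to ask whether the rate in (2) extends to higher moments, and whether $O(n(T/\sqrt\lambda+L))$ steps can suffice. We ask this for the following class.

**Definition 1.** A *linear method with $K$ steps* computes
$$y_k=x_0+\sum_{j<k}h_{k,j}\langle A_{i(j)},b-Ay_j\rangle e_{i(j)},\qquad k=0,\dots,K, \tag{3}$$
and returns $y_K$. The real numbers $h_{k,j}$ may depend on $n,\lambda,K$ and the desired guarantee, but not on $A,b,x_0$ or the indices.

The class contains RCD, RCDm and NARCD, with the last iterate taken as the output. It allows arbitrary step-size and momentum schedules, any number of momentum vectors, minibatches, averaging and restarts at fixed times.

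Let $K_p(\varepsilon)$ be the least $K$ for which some linear method has relative error $\|A(y_K-x^*)\|/\|A(x_0-x^*)\|$ at most $\varepsilon$ in $L^p$, for all $A\in\mathcal A(n,\lambda)$, $b$ and $x_0$. Define $K(\varepsilon,\delta)$ in the same way, requiring relative error at most $\varepsilon$ with probability at least $1-\delta$. In this paper we prove that, for all $p\ge2$,
$$K_p(\varepsilon)=\Theta\Big(n\max\big\{\sqrt{p/\lambda},\,p\big\}\,T\Big). \tag{4}$$
With $\Lambda=\ln(nL/\lambda)$, we also prove that
$$cn\Big(\frac1{\Lambda^2}\sqrt{\frac{TL}\lambda}+L\Big)\le K(\varepsilon,\delta)\le Cn\Big(\sqrt{\frac{TL}\lambda}+L\Big)\qquad\text{if } n\ge C\Lambda^2,\ L\ge C\Lambda^4T. \tag{5}$$
All constants are absolute. Both questions therefore have negative answers in this class: the rate cannot be kept uniformly in $p$, and the cost of confidence is not additive. The Markov bound can nevertheless be improved from $L/\sqrt\lambda$ to $\sqrt{L/\lambda}+L$ at fixed accuracy.

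High-probability bounds for unaccelerated methods appear in [7], and moment and concentration bounds in [8]. For accelerated methods, the usual route is to apply Markov's or Ville's inequality to a quadratic potential; a recent example is [9]. Moments of random matrix products are studied in [10]. Durmus et al. [11] use them in linear stochastic approximation, and show that a bounded $p$th moment can require a step size of order $1/p$. Wu [12] proves $L^p$ contraction of stochastic Nesterov iterations for small step sizes.

Our upper bound also uses a damping of order $1/p$, within the two-parameter form of Nesterov's scheme given in [13]. Its new ingredient is a potential that gives the sharp dependence on $n$, $\lambda$ and $p$ together. The closest lower bounds are those of Arjevani and Shamir [14], who treat the mean iterate of an oblivious method as a polynomial in a problem parameter. We start from that idea, but the degree of this polynomial alone does not detect $p$ or $\delta$. To our knowledge, (4) and (5) are new.

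We write $\|\cdot\|$ for the Euclidean norm and $E_i$ for the expectation over the current index. In examples, zero rows are appended to $A$ when needed.

Section 2 presents the damped method and proves the upper bounds. Sections 3 and 4 prove the lower bounds in (4) and (5), respectively. Section 5 concludes.

## 2. Damped Nesterov Accelerated Randomized Coordinate Descent

In NARCD, the step size $\gamma_k$ of the auxiliary sequence tends to $1/\sqrt\lambda$. We reduce it by a factor of order $\sqrt p$ and keep the exact coordinate step for $x_k$.

---

**Algorithm 1** Damped NARCD

**Input:** $A\in\mathcal A(n,\lambda)$, $b$, $x_0$, $K$, $p\ge2$.

1. Set $\mu=\min\{\lambda,\frac1{576p}\}$, $\gamma=\frac1{12\sqrt{p\mu}}$, $a=\frac{\mu\gamma}n$, $\alpha=\frac a{1+a}$ and $v_0=x_0$.
2. For $k=0,\dots,K-1$, draw $i=i(k)$ uniformly and set
$$\begin{aligned}y_k&=\alpha v_k+(1-\alpha)x_k,\\ x_{k+1}&=y_k+\langle A_i,b-Ay_k\rangle e_i,\\ v_{k+1}&=(1-a)v_k+ay_k+\gamma\langle A_i,b-Ay_k\rangle e_i.\end{aligned}$$

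**Output:** $x_K$.

---

**Remark 1.** A step costs the same as a step of NARCD. The parameters satisfy
$$\gamma\ge2,\qquad a\gamma=\frac1{144pn},\qquad \frac1a=n\max\big\{12\sqrt{p/\lambda},\,288p\big\}. \tag{6}$$

**Lemma 1.** *If $w,s\in\mathbb R^n$ and $\|w\|\le1/4$, then*
$$\sum_{i=1}^n\big(e^{w_is_i-s_i^2}-1\big)\le\max\{\langle w,s\rangle,-2/5\}.$$

**Proof.** Put $t_i=w_is_i-s_i^2$, so that $t_i\le1/64$. If $|s_i|\le1$, then $t_i^2\le\frac{25}{16}s_i^2$, and
$$e^{t_i}-1\le t_i+\tfrac12e^{1/64}t_i^2\le w_is_i-\tfrac15s_i^2\le\min\{w_is_i,\tfrac54w_i^2\}.$$
This proves the claim when all $|s_i|\le1$. Any index with $|s_i|>1$ has $t_i<-3/4$ and contributes less than $-1/2$. If there is such an index, the sum is at most $-1/2+5/64<-2/5$. □

For the rest of this section, translate the iterates so that $x^*=0$. Let $f(x)=\|Ax\|^2$ and let $\Pi$ be the orthogonal projector onto the range of $A^T$. Then $f(x)\ge\mu\|\Pi x\|^2$. Define
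$$z_k=\frac{\gamma x_k-v_k}{\gamma-1},\qquad V_k=f(x_k)+f(z_k)+\tau\|\Pi v_k\|^2,$$
where
$$\tau=\frac{n\alpha\chi}\gamma,\qquad\chi=1+\frac\gamma{(\gamma-1)(1-2\alpha)}.$$
By (6), $2\le\chi\le4$ and $\tau\le4\mu$. The point $z_{k+1}$ does not depend on $i(k)$. The term $f(z_k)$ limits the growth of the potential while a coordinate waits to be sampled.

**Lemma 2.** *Let $g=A^TAy_k$, $u=(1-a)v_k+ay_k$ and $U=f(y_k)+f(z_{k+1})+\tau\|\Pi u\|^2$. Then*
$$U-\frac{2\tau\gamma}n\langle g,u\rangle\le(1-\alpha)V_k,\qquad U\le e^{7\alpha\gamma}V_k. \tag{7}$$

**Proof.** Omit the subscript $k$, and write $z^+=z_{k+1}$ and $d=v-x$. Since $a(1-\alpha)=\alpha$,
$$y=x+\alpha d,\qquad u=v-\alpha d,\qquad z^+=z+\alpha\frac{\gamma+1}{\gamma-1}d,\qquad d=(\gamma-1)(x-z). \tag{8}$$
Thus $z^+=z+\theta(y-z)$ with $\theta=\frac{\alpha(\gamma+1)}{1+\alpha(\gamma-1)}\in[\alpha,1]$. We use convexity and the inequality $f(y)-f(x')\le2\langle g,y-x'\rangle$, valid for every $x'$. They give
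$$\begin{aligned}f(y)&\le(1-\alpha)f(x)+\alpha f(y)+2\alpha(1-\alpha)\langle g,d\rangle,\\ f(z^+)&\le(1-\alpha)f(z)+\alpha f(y)+(\theta-\alpha)\big(f(y)-f(z)\big)\\&\le(1-\alpha)f(z)+\alpha f(y)+2\alpha\Big(\frac\gamma{\gamma-1}-\alpha\Big)\langle g,d\rangle,\\ \tau\|\Pi u\|^2&\le(1-a)\tau\|\Pi v\|^2+\frac{\tau a}\mu f(y)\le(1-\alpha)\tau\|\Pi v\|^2+\alpha\chi f(y).\end{aligned}$$
Add these bounds and use $(1-2\alpha)\langle g,d\rangle=\langle g,u-y\rangle=\langle g,u\rangle-f(y)$. We obtain
$$U\le(1-\alpha)V_k+\alpha(2-\chi)f(y)+2\alpha\chi\langle g,u\rangle.$$
The first claim follows because $\chi\ge2$ and $\alpha\chi=\tau\gamma/n$.

The vectors $(Ay,Az^+,\sqrt\tau\,\Pi u)$ and $(Ax,Az,\sqrt\tau\,\Pi v)$ have squared norms $U$ and $V_k$. By (8), their squared distance is at most
$$\alpha^2\big[(\gamma-1)^2+(\gamma+1)^2+4(\gamma-1)^2\big]f(x-z)\le12\alpha^2\gamma^2V_k.$$
Hence $U\le(1+\sqrt{12}\,\alpha\gamma)^2V_k\le e^{7\alpha\gamma}V_k$. □

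**Theorem 1.** *Let $A\in\mathcal A(n,\lambda)$ and $p\ge2$. For all $k\ge0$, Algorithm 1 satisfies*
$$\big(E\|A(x_k-x^*)\|^p\big)^{2/p}\le6(1+a)^{-k}\|A(x_0-x^*)\|^2,$$
*where $a$ is given by (6).*

**Proof.** Put $q=p/2$. Since $\|A_i\|=1$ and $\|\Pi e_i\|\le1$, drawing the index $i$ gives
$$V_{k+1}\le U-2\tau\gamma g_i(\Pi u)_i-(1-\tau\gamma^2)g_i^2.$$
If $U=0$, then $V_{k+1}=0$. Otherwise set
$$s=\sqrt{\frac{q(1-\tau\gamma^2)}U}\;g,\qquad w=-2\tau\gamma\sqrt{\frac q{(1-\tau\gamma^2)U}}\;\Pi u.$$
Then $(V_{k+1}/U)^q\le e^{w_is_i-s_i^2}$. As $\tau\gamma^2\le1/(72q)$ and $\Pi g=g$,
$$\|w\|^2\le\frac{4q\tau\gamma^2}{1-\tau\gamma^2}<\frac1{16},\qquad\langle w,s\rangle=-\frac{2q\tau\gamma}U\langle g,u\rangle.$$
Lemma 1 now yields
$$E_iV_{k+1}^q\le U^q\Big(1+\frac1n\max\{\langle w,s\rangle,-2/5\}\Big).$$

If $\langle w,s\rangle\ge-2/5$, Bernoulli's inequality and the first part of (7) bound the right-hand side by
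$$\Big(U-\frac{2\tau\gamma}n\langle g,u\rangle\Big)^q\le(1-\alpha)^qV_k^q=(1+a)^{-q}V_k^q.$$
Otherwise, the second part of (7) and (6) bound it by
$$\exp\Big(\frac7{288n}-\frac2{5n}\Big)V_k^q\le e^{-qa}V_k^q\le(1+a)^{-q}V_k^q.$$
Therefore $EV_k^q\le(1+a)^{-qk}V_0^q$. Finally, $f(x_k)\le V_k$ and $V_0\le6f(x_0)$. □

Theorem 1 proves the upper bound in (4). The upper bound in (5) follows by choosing $p$.

**Corollary 1.** *Run Algorithm 1 with $p=2+L/T$. If*
$$K\ge n\max\big\{96\sqrt{T(2T+L)/\lambda},\ 2304(2T+L)\big\},$$
*then the relative error is at most $\varepsilon$ with probability at least $1-\delta$.*

**Proof.** The condition says that $K\ge8T/a$. Thus $K\ln(1+a)\ge7T\ge\ln6+4T$, and the relative error is at most $\varepsilon^2$ in $L^p$. By Markov's inequality, it exceeds $\varepsilon$ with probability at most $\varepsilon^p\le\delta$. □

## 3. Lower Bound for the Moments of Linear Methods

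Fix a linear method. Put $\rho_k=A(y_k-x^*)$ and $X_j=A_{i(j)}A_{i(j)}^T$. By the normal equations, (3) becomes $\rho_k=\rho_0-\sum_{j<k}h_{k,j}X_j\rho_j$. Repeated substitution gives
$$\rho_K=\Phi(X_0,\dots,X_{K-1})\rho_0,\qquad\Phi=\sum_{J=\{j_1<\dots<j_d\}}c_JX_{j_d}\cdots X_{j_1},\qquad c_\emptyset=1. \tag{9}$$
The numbers $c_J$ depend only on the method, and $\rho_0$ can be any vector in the range of $A$. Both lower bounds use only the form (9). By independence,
$$E\rho_K=F(AA^T)\rho_0,\qquad F(z)=\sum_Jc_J(z/n)^{|J|},\qquad F(0)=1. \tag{10}$$

A moment bound for the identity matrix controls $F$ in the complex plane.

**Lemma 3.** *Let $p\ge2$, and let $M=(E\|\rho_K\|^p)^{1/p}$ for $A=I$ and $\rho_0=e_1$. Then*
$$|F(z)|\le M\exp\Big(\frac{2K}n\Big(\frac1p+|z|\Big)\Big),\qquad z\in\mathbb C,\ |z|\le1.$$

**Proof.** Let $\xi_j$ be the indicator of $i(j)=1$. Then $\rho_K=Ze_1$, where $Z=\sum_Jc_J\prod_{j\in J}\xi_j$. Define $w(1)=z$ and $w(0)=(n-z)/(n-1)$. We have $Ew(\xi_j)=1$ and $E[\xi_jw(\xi_j)]=z/n$. Hence
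$$F(z)=E\Big[Z\prod_{j<K}w(\xi_j)\Big].$$
With $p'=p/(p-1)$,
$$E|w(\xi_j)|^{p'}=\frac{|z|^{p'}}n+\Big(1-\frac1n\Big)^{1-p'}\Big|1-\frac zn\Big|^{p'}\le\Big(1-\frac1n\Big)^{1-p'}\Big(1+\frac{2|z|}n\Big)^{p'}.$$
Hölder's inequality gives $|F(z)|\le M(1-1/n)^{-K/p}(1+2|z|/n)^K$. It remains to use $1-1/n\ge e^{-2/n}$. □

**Lemma 4.** *Let $p\ge2$ and $p\lambda<1$. Suppose that $\|E\rho_K\|\le\varepsilon\|\rho_0\|$ for all problems with $A\in\mathcal A(n,\lambda)$ of full column rank. With $M$ as in Lemma 3 and $\omega=\frac4\pi\arctan\sqrt{p\lambda}$,*
$$(1-\omega)\ln\frac1\varepsilon\le\omega\Big(\ln M+\frac{6K}{np}\Big). \tag{11}$$

**Proof.** For $s\in[\lambda,1]$, take two unit columns with inner product $1-s$. Let the other columns be orthonormal and orthogonal to both. The eigenvalues of $A^TA$ lie in $\{s,2-s,1\}$ and include $s$. By (10), $|F(s)|\le\varepsilon$.

Consider the subharmonic function $\ln|F(\lambda-\zeta^2/p)|$ on the half-disc $|\zeta|\le1$, $\operatorname{Re}\zeta\ge0$. On the diameter, the argument of $F$ lies in $[\lambda,1]$, so the function is at most $\ln\varepsilon$. On the arc, the argument has modulus at most $2/p$, so Lemma 3 gives the bound $\ln M+6K/(np)$.

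The harmonic measure of the arc is $\frac4\pi\operatorname{Re}\arctan\zeta$. At $\zeta=\sqrt{p\lambda}$ it equals $\omega$, and the subharmonic function equals $\ln|F(0)|=0$. The maximum principle gives (11). □

**Theorem 2.** *Let $p\ge2$. Suppose that a linear method has relative error at most $\varepsilon$ in $L^p$ for all problems with $A\in\mathcal A(n,\lambda)$ of full column rank. Then*
$$K\ge\frac n8\max\big\{\sqrt{p/\lambda},\,p\big\}\ln\frac1\varepsilon.$$

**Proof.** Here $M\le\varepsilon$. Lemma 3 at $z=0$ gives $K\ge npT/2$, which settles the case $p\lambda\ge1$. If $p\lambda<1$, then (11) gives
$$T\le\frac{6\omega K}{np}\le\frac{24}\pi\frac Kn\sqrt{\frac\lambda p}.\qquad\square$$

This completes the proof of (4). Keeping the rate (2) forces high moments to diverge, even on a perfectly conditioned problem.

**Corollary 2.** *Let $\beta>0$, $p\ge2$, $p>900/\beta^2$ and $\lambda\le1/(9p)$. Let $x_k$ be the output of a linear method with $k$ steps. Suppose that, for some $C_0$ and all large $k$,*
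$$E\|A(x_k-x^*)\|^2\le C_0e^{-\beta k\sqrt\lambda/n}\|A(x_0-x^*)\|^2$$
*for all problems with $A\in\mathcal A(n,\lambda)$. Then, for $A=I$ and $x_0-x^*=e_1$,*
$$\liminf_{k\to\infty}\frac nk\ln\big(E\|x_k-x^*\|^p\big)^{1/p}\ge\frac\beta{5\sqrt p}-\frac6p>0.$$

**Proof.** Apply (11) with $\varepsilon^2=C_0e^{-\beta k\sqrt\lambda/n}$, and use
$$\frac{1-\omega}\omega\ge\frac{\pi/4-1/3}{\sqrt{p\lambda}}\ge\frac{2}{5\sqrt{p\lambda}}.\qquad\square$$

By (2), Corollary 2 applies to NARCD with $\beta=1/2$.

## 4. Lower Bound for Linear Methods at High Confidence

A probability guarantee says nothing about the size of the error on the exceptional event, so it does not control $F$. A different argument is needed. Throughout this section, assume that
$$\Pr\big(\|\rho_K\|>\varepsilon\|\rho_0\|\big)\le\delta\qquad\text{for all }A\in\mathcal A(n,\lambda),\ \rho_0\in\operatorname{range}(A). \tag{12}$$

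We first show that (12) also controls the method when the matrix changes a few times during the run. Since $\delta$ is small, we can then prescribe the samples in a window of about $L/\Lambda$ epochs, where an epoch is $n$ steps. This forces the output to be nearly a polynomial of low degree in the parameter of that window. A bisection over the windows bounds the degree for the whole run, using only logarithmically many changes.

Define
$$u(z)=\begin{pmatrix}\sqrt{1-z^2}\\z\end{pmatrix},\qquad Q(z)=u(z)u(z)^T.$$
Call a real number $z$ *admissible* if $\sqrt\lambda\le|z|\le1/\sqrt2$. For such $z$,
$$Q(-z)+Q(0)+Q(z)=\operatorname{diag}(3-2z^2,\,2z^2)\succeq\lambda I. \tag{13}$$

Assume $n\ge6$. Let the *labels* $\sigma_0,\dots,\sigma_{K-1}$ be independent. Each takes each of the values $-1,0,1$ with probability $2/n$, and the value $*$ otherwise. Put $Y_j(z)=Q(\sigma_jz)$ if $\sigma_j\ne*$, and $Y_j(z)=0$ if $\sigma_j=*$. For a parameter sequence $\mathbf z=(z_0,\dots,z_{K-1})$, set
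$$\Psi(\mathbf z,\sigma)=e_2^T\,\Phi\big(Y_0(z_0),\dots,Y_{K-1}(z_{K-1})\big)\,e_2.$$
Since $Q(0)e_2=0$, we have $\Psi(\mathbf 0,\sigma)=1$.

**Lemma 5.** *Let $6(k+1)\le n$ and $H=80K^3n/\sqrt\lambda$. If $\mathbf z$ has admissible entries and changes value at most $k$ times, then*
$$\Pr\big(|\Psi(\mathbf z,\sigma)|>H^k\varepsilon\big)\le H^k\delta.$$

**Proof.** For a set $\mathcal M$ of *marked* times, let $\Phi_{\mathcal M}$ be the part of the sum (9) with $J\supseteq\mathcal M$. It is linear in each marked argument. For $t\notin\mathcal M$,
$$\Phi_{\mathcal M}\big|_{X_t=X}-\Phi_{\mathcal M}\big|_{X_t=X'}=\Phi_{\mathcal M\cup\{t\}}\big|_{X_t=X-X'}. \tag{14}$$
A *chain* is a quantity $\Gamma=e_2^T\Phi_{\{t_1<\dots<t_s\}}e_2$ in which $X_{t_r}=C_r$ are $2\times2$ matrices and
$$X_j=Y_j(\zeta_r)\qquad\text{for }t_r<j<t_{r+1}.$$
Here $t_0=-1$, $t_{s+1}=K$, and $\zeta_0,\dots,\zeta_s$ are admissible.

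*Reduction to chains.* Suppose that the first change of $\mathbf z$ is from $\zeta$ to $\zeta'$. Move it backwards, one position at a time, until it disappears. By (14), the move across position $t$ produces a term in which $t$ is marked and carries $Y_t(\zeta)-Y_t(\zeta')$. In each resulting term, treat the next change in the same way, moving it back to the last mark, or to the start if there is no mark.

After all changes are treated, $\Psi$ is a sum of at most $K^k$ chains with $s\le k$. Their times and parameters are deterministic. The entries of each $C_r$ have modulus at most $1$.

Each $C_r$ is a linear combination of the four matrices $e\,u(\pm\zeta_{r-1})^T$, $e\in\{e_1,e_2\}$, with coefficients of total modulus at most $4/\sqrt\lambda$. It therefore suffices to bound at most $(4K)^k$ chains with deterministic marks
$$C_r=f_ru_r^T,\qquad f_r\in\{e_1,e_2\},\quad u_r\in\{u(\zeta_{r-1}),u(-\zeta_{r-1})\}.$$

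*Realization of a chain.* Take mutually orthogonal planes $U_0,\dots,U_s$, each identified with $\mathbb R^2$. In $U_r$, place two copies of each of the columns $u(-\zeta_r)$, $u(0)$ and $u(\zeta_r)$. Let the remaining $n-6(s+1)$ columns be orthonormal and orthogonal to all the planes.

Regard $u_r$ as a vector of $U_{r-1}$ and $f_r$ as a vector of $U_r$. For $r=1,\dots,s$, replace one copy of $u_r$ by $u_r\cos\psi+f_r\sin\psi$. Call the resulting matrix $A(\psi)$. The unrotated columns contain a full triple in every plane. Thus (13) shows that $A(\psi)\in\mathcal A(n,\lambda)$ for every real $\psi$.

Run the method on $A(\psi)$ with $\rho_0=e_2\in U_0$. Let $G(\psi)$ be the component of $\rho_K$ along $e_2\in U_s$. By (12), $\Pr(|G(\psi)|>\varepsilon)\le\delta$. If $k=0$, then $G$ has the law of $\Psi$, and the lemma follows. Assume now that $k\ge1$.

Prescribe each $i(t_r)$ to be either the rotated or the unrotated copy of $u_r$, and keep the other indices random. Let $D(\psi)$ be the mixed difference of $G(\psi)$, rotated minus unrotated, over these $2^s$ choices. Each choice has probability $n^{-s}$, so
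$$\Pr\big(|D(\psi)|>2^s\varepsilon\big)\le(2n)^s\delta.$$

By (14), $D(\psi)$ is the corresponding entry of $\Phi_{\{t_1,\dots,t_s\}}$ with marked arguments
$$\psi(f_ru_r^T+u_rf_r^T)+O(\psi^2).$$
At $\psi=0$, every unmarked argument preserves each plane. On $U_{r-1}$, the matrix $f_ru_r^T+u_rf_r^T$ acts as $f_ru_r^T$ and maps into $U_r$. Hence the coefficient of $\psi^s$ in $D$ involves $X_j$, for $t_r<j<t_{r+1}$, only through its restriction to $U_r$. These restrictions are independent and have the laws of $Y_j(\zeta_r)$. The coefficient of $\psi^s$ therefore has the law of $\Gamma$.

The function $D$ is a trigonometric polynomial of degree at most $2K$. Each of its Fourier coefficients is bounded by the maximum of $|D|$ over $4K+1$ equally spaced points. The coefficient of $\psi^s$ is at most $(4K+1)(2K)^s$ times that maximum. Consequently,
$$\Pr\big(|\Gamma|>(4K+1)(4K)^s\varepsilon\big)\le(4K+1)(2n)^s\delta.$$
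A union bound over the chains shows that
$$|\Psi|\le(4K/\sqrt\lambda)^k(4K+1)(4K)^k\varepsilon\le H^k\varepsilon$$
outside an event of probability at most $(4K)^k(4K+1)(2n)^k\delta\le H^k\delta$. □

The next three lemmas concern functions with values in a Hilbert space, complexified where necessary. For complex $|z|<1$, we define $Q(z)$ using the principal square root.

**Lemma 6.** *Let $G(X_1,\dots,X_\ell)$ be affine in each of its $2\times2$ matrix arguments. Suppose that*
$$\big\|G\big(Q(\tau_1/\sqrt2),\dots,Q(\tau_\ell/\sqrt2)\big)\big\|\le M\qquad\text{for all }\tau\in\{-1,0,1\}^\ell.$$
*If $\sigma$ is uniform on $\{-1,0,1\}^\ell$ and $z\in\mathbb C$, $|z|\le1/2$, then*
$$E\big\|G\big(Q(\sigma_1z),\dots,Q(\sigma_\ell z)\big)\big\|^2\le M^2e^{13\ell|z|^2}.$$

**Proof.** We have $Q(z)=\sum_{t=-1}^1w_t(z)Q(t/\sqrt2)$, where
$$w_0(z)=1-2z^2,\qquad w_{\pm1}(z)=z^2\pm z\sqrt{1-z^2}.$$
The weights sum to $1$, so we may expand $G$ in every argument. By independence and the Cauchy–Schwarz inequality, the expectation is at most
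$$M^2\Big(\sum_{t,t'}\big|E\big[w_t(\sigma_1z)\overline{w_{t'}(\sigma_1z)}\big]\big|\Big)^\ell.$$
Split each weight into its even and odd parts in $\sigma_1$. The mixed products have mean zero. The moduli of the even parts sum to at most $1+4|z|^2$, and those of the odd parts to at most $\sqrt5|z|$. The sum in parentheses is thus at most $(1+4|z|^2)^2+5|z|^2\le e^{13|z|^2}$. □

**Lemma 7.** *Let $\Theta$ be a set of $N$ real numbers and let $G$ be a function on $\Theta^2$. Suppose that each function $G(\cdot,z')$ and each function $G(z,\cdot)$ is uniformly within $\eta$ of a polynomial of degree at most $D$. Then $z\mapsto G(z,z)$ is uniformly within $2N\eta$ of a polynomial of degree at most $2D$.*

**Proof.** In $\ell^2(\Theta^2)$, let $\Pi_1$ and $\Pi_2$ be the orthogonal projections onto functions that are polynomials of degree at most $D$ in the first and in the second variable, respectively. They commute, and
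$$\|G-\Pi_1\Pi_2G\|_{\ell^2}\le\|G-\Pi_1G\|_{\ell^2}+\|G-\Pi_2G\|_{\ell^2}\le2N\eta.$$
Restrict $\Pi_1\Pi_2G$ to the diagonal. □

**Lemma 8.** *Let $R\ge2\sqrt\lambda$ and*
$$\Theta_+=\Big\{\pm\sqrt{\lambda+j(R^2-\lambda)/N_0}:\ j=0,\dots,N_0\Big\}. \tag{15}$$
*Suppose that the even part of $g$ is a polynomial of degree at most $D$ in $z^2$, where $11D^2\le N_0$. Then*
$$\|g(0)\|\le1.1\,e^{3D\sqrt\lambda/R}\max_{z\in\Theta_+}\|g(z)\|.$$

**Proof.** Taking an inner product with a unit vector reduces the claim to real scalar functions. Write the even part as $\varphi(z^2)$, and let $S=\max_{[\lambda,R^2]}|\varphi|$. We use two classical inequalities [15].

Markov's polynomial inequality gives $|\varphi'|\le2D^2S/(R^2-\lambda)$ on $[\lambda,R^2]$. Hence $S\le\max_{\Theta_+}|g|+D^2S/N_0$, and so $S\le1.1\max_{\Theta_+}|g|$. The extremal property of Chebyshev polynomials outside an interval gives
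$$|\varphi(0)|\le\Big(\frac{R+\sqrt\lambda}{R-\sqrt\lambda}\Big)^DS\le e^{3D\sqrt\lambda/R}S.\qquad\square$$

**Theorem 3.** *There are absolute constants $c,C>0$ with the following property. Let $\Lambda=\ln(nL/\lambda)$, and assume that $n\ge C\Lambda^2$ and $L\ge C\Lambda^4T$. Then every linear method satisfying (12) has*
$$K\ge cn\max\Big\{\frac1{\Lambda^2}\sqrt{\frac{TL}\lambda},\ L\Big\}.$$

**Proof.** Take $A=I$ and $\rho_0=e_1$. If the index $1$ is never drawn, then $\rho_K=\rho_0$. Hence $(1-1/n)^K\le\delta$ and $K\ge nL/2$. This settles the case $L\ge T/\lambda$. Assume from now on that $L<T/\lambda$ and, for a contradiction, that
$$K<10^{-6}\,n\Lambda^{-2}\sqrt{TL/\lambda}. \tag{16}$$

*Step 1: parameters.* For $C$ large enough, we have $\Lambda\ge7$ and $K,L,n/\lambda\le e^\Lambda$. Set
$$\ell=\Big\lfloor\frac L{10\Lambda}\Big\rfloor,\quad d_0=\lceil40\Lambda^3T\rceil,\quad R=\frac13\sqrt{\frac{d_0}{7\ell}},\quad r_0=\lceil\log_2K\rceil,\quad N_0=\lceil e^{7\Lambda}\rceil.$$
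Let $B=2^\nu$ be the power of two in $[12K/(n\ell),\,24K/(n\ell))$. Put $k=r_0\nu$ and $\kappa=3B\sqrt\lambda/R$. Define $\Theta_+$ by (15), and let $\Theta=\Theta_+\cup\{0\}$ and $N=|\Theta|$.

For $C$ large enough, the assumptions give
$$\begin{gathered}d_0\le\ell,\qquad2\sqrt\lambda\le R\le\tfrac16,\qquad2\le B\le K,\qquad\nu\le r_0\le2\Lambda,\qquad6(k+1)\le n,\\ H\le e^{5\Lambda},\qquad2N\le e^{8\Lambda},\qquad3H^k\le e^{d_0},\qquad2(2N)^\nu\le e^{d_0}.\end{gathered} \tag{17}$$
Also $d_0\le41\Lambda^3T$ and $\ell\ge L/(20\Lambda)$. By (16),
$$\kappa d_0\le600\,\frac Kn\sqrt{\frac{\lambda d_0}\ell}\le\frac T{20},\qquad\text{and in particular }\kappa\le\frac14. \tag{18}$$

*Step 2: a good set of labels.* Let $\Omega'$ be the event on which both of the following hold:

- $|\Psi(\mathbf z,\sigma)|\le\varepsilon$ for every constant sequence $\mathbf z$ with value in $\Theta_+$;
- $|\Psi(\mathbf z,\sigma)|\le H^k$ for every $\mathbf z$ with entries in $\Theta_+\cup\{1/\sqrt2\}$ and at most $k$ changes.

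There are at most $K^kN^{k+1}$ sequences of the second kind. Lemma 5 and (17) show that the complement of $\Omega'$ has probability at most $2e^{88\Lambda^3}\delta\le e^{-L/2}$.

The set $\mathcal J=\{j:\sigma_j\ne*\}$ has mean size $6K/n$. Hence it has a value with $|\mathcal J|\le12K/n$ conditional on which $\Omega'$ fails with probability at most $2e^{-L/2}$. Fix this value. From now on, $\sigma$ is uniform on $\{-1,0,1\}^{\mathcal J}$. Split $\mathcal J$ into $B$ consecutive, possibly empty, *windows* of at most $\ell$ elements each.

Let $\Omega$ consist of those $\sigma$ that stay in $\Omega'$ under every modification of at most $r_0$ windows. Counting modifications gives
$$\Pr(\sigma\notin\Omega)\le2e^{-L/2}(B3^\ell)^{r_0}\le1/10.$$
For a set $S$ of at most $r_0$ windows, let $\Omega_S$ consist of the $\sigma$ that agree with some element of $\Omega$ outside $S$. Then $\Omega_S\subseteq\Omega'$. The set $\Omega_S$ grows with $S$, and membership in it does not depend on the labels in $S$. For a function $g$ of $\sigma$, write
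$$\|g\|_S=\big(E[\,|g|^2\mathbf 1_{\Omega_S}]\big)^{1/2}.$$

*Step 3: programs.* A *program* $\pi$ either gives a window a parameter in $\Theta$ or *freezes* it. A frozen window has parameter $1/\sqrt2$, and its labels are overwritten by a fixed pattern. Let $S(\pi)$ be the set of frozen windows, and let $\Psi_\pi(\sigma)$ be the resulting value of $\Psi$. Parameters at times outside $\mathcal J$ play no role and can be filled in without further changes.

A program has *level $r$* if it has at most $r$ frozen windows and its parameter changes at most $r\nu$ times. For $0\le r\le r_0$, define
$$M_r=\max_{\pi\text{ of level }r}\|\Psi_\pi\|_{S(\pi)}.$$
Let $M_r^+$ be the same maximum over programs with no zero parameter. Step 2 and the identity $\Psi(\mathbf 0,\sigma)=1$ give
$$M_0^+\le\varepsilon,\qquad M_r^+\le H^k,\qquad M_0\ge\sqrt{9/10}. \tag{19}$$

For a program $\pi$ of level $r$, let $g(z)$ be the function of $\sigma$ obtained by replacing all its zero parameters by $z$. This creates no new changes, so $\|g(z)\|_{S(\pi)}\le M_r^+$ for $z\in\Theta_+$. The even part of $g$ is a polynomial of degree at most $K$ in $z^2$. Lemma 8 gives the crude bound
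$$M_{r_0}\le1.1\,e^{2K}H^k\le\exp\big(2^{r_0+1}d_0\big). \tag{20}$$

*Step 4: a recurrence between levels.* We claim that, for $0\le r<r_0$ and every integer $1\le d\le8Kd_0$,
$$M_r\le1.1\,e^{\kappa d}\big(M_r^++e^{2d_0-d}M_{r+1}\big). \tag{21}$$

Fix $\pi$ of level $r$ and put $S=S(\pi)$. Regard the windows as the leaves of a complete binary tree of height $\nu$. The complement of a node $\mathcal I$ of height $s$ is the union of $\nu-s$ blocks, namely the siblings of $\mathcal I$ and of its ancestors. A *context* for $\mathcal I$ assigns a value in $\Theta$ to each of these blocks.

Given a context, replace the zero parameters of $\pi$ in each block by the value of that block, and replace those in $\mathcal I$ by $z$. Call the resulting function $g_{\mathcal I}(z)$. We show by induction on $s$ that, in every context, there is a polynomial $\tilde g_{\mathcal I}$ of degree at most $2^sd$ with
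$$\max_{z\in\Theta}\|g_{\mathcal I}(z)-\tilde g_{\mathcal I}(z)\|_S\le(2N)^se^{d_0-d}M_{r+1}. \tag{22}$$

Let $s=0$, so that $\mathcal I$ is one window. If its parameter in $\pi$ is nonzero, then $g_{\mathcal I}$ is constant in $z$ and there is nothing to prove. Otherwise, consider the programs obtained in the given context by freezing $\mathcal I$ with any pattern. New parameter changes can occur only at the $\nu$ boundaries of the partition formed by $\mathcal I$ and the blocks. All these programs therefore have level $r+1$.

Neither their values nor the set $\Omega_{S\cup\{\mathcal I\}}$ depends on the labels in $\mathcal I$. Apply Lemma 6 in the space of functions of the other labels, with norm $\|\cdot\|_{S\cup\{\mathcal I\}}$. For complex $|z|\le3R$ we get
$$\|g_{\mathcal I}(z)\|_S\le\|g_{\mathcal I}(z)\|_{S\cup\{\mathcal I\}}\le e^{7\ell(3R)^2}M_{r+1}=e^{d_0}M_{r+1}.$$
By Cauchy's estimates, the Taylor polynomial of degree $d$ has error at most $3^{-d}e^{d_0}M_{r+1}$ on $[-R,R]$. This proves (22) for $s=0$.

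For the induction step, give the zero parameters in the two children of $\mathcal I$ separate values $z,z'\in\Theta$. Fixing either value gives a context for the other child. Lemma 7 then yields (22) for $\mathcal I$.

At the root, $g_{\mathcal I}=g$. So $g$ is uniformly within $\eta=(2N)^\nu e^{d_0-d}M_{r+1}$, on $\Theta$, of a polynomial of degree at most $Bd$. Since $11(Bd)^2\le704e^{6\Lambda}\le N_0$, Lemma 8 applies to this polynomial and gives
$$\|\Psi_\pi\|_S=\|g(0)\|_S\le1.1\,e^{\kappa d}(M_r^++\eta)+\eta.$$
By (17), $2\eta\le e^{2d_0-d}M_{r+1}$. This proves (21).

*Step 5: descent through the levels.* We show that $\ln M_r\le2^{r+1}d_0$ for $r=r_0,\dots,1$. For $r=r_0$ this is (20). Suppose that it holds for $r+1$, where $r\ge1$, and take $d=(2^{r+2}+2)d_0$ in (21). By (17)–(19),
$$M_r\le1.1\,e^{d/4}(H^k+1)\le\exp\big((2^r+\tfrac32)d_0\big)\le\exp\big(2^{r+1}d_0\big).$$
In particular, $M_1\le e^{4d_0}$.

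Finally, take $r=0$ and $d=8d_0$ in (21). By (18) and (19),
$$M_0\le1.1\,e^{2T/5}\big(\varepsilon+e^{-2d_0}\big)\le1.2\,\varepsilon^{3/5}<0.8.$$
This contradicts $M_0\ge\sqrt{9/10}$. Hence (16) is false, and the theorem follows. □

**Remark 2.** Theorem 3 and Corollary 1 prove (5). For an example, take $\varepsilon=1/2$, $n=\lceil1/\lambda\rceil$ and $L=\lambda^{-1/2}$, and let $\lambda\to0$. Markov's inequality applied to (2) gives $O(n\lambda^{-1})$ steps. An additive cost of confidence would give $O(n\lambda^{-1/2})$. The true complexity of linear methods is $n\lambda^{-3/4}$, up to a factor $O(\ln^2(1/\lambda))$.

**Remark 3.** Reading derivatives of a matrix function from off-diagonal blocks is a standard device [16]. Lemma 5 adapts it to rank-one orthogonal projections. The construction uses repeated columns, so Theorem 3 relies on the rank-deficient matrices in $\mathcal A(n,\lambda)$. Both (2) and Theorem 1 cover such matrices.

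## 5. Conclusions

Among linear coordinate methods with predetermined scalar coefficients and independent uniform sampling, the best $L^p$ rate per step is of order $n^{-1}\min\{\sqrt{\lambda/p},1/p\}$. It passes from the accelerated order $\sqrt\lambda/n$ at $p=2$ to the unaccelerated order $\lambda/n$ at $p=1/\lambda$. A change of parameters in NARCD attains it. The same change reduces the cost of failure probability $\delta$ to order $n(\sqrt{\ln(1/\delta)/\lambda}+\ln(1/\delta))$ at fixed accuracy. Under the assumptions of Theorem 3, no schedule and no amount of memory improves this by more than a factor $O(\Lambda^2)$.

We do not know whether the factor $\Lambda^2$ can be removed, or whether Theorem 3 holds when only matrices of full column rank are allowed. Methods that choose their coefficients from observed residuals, or that sample without replacement, lie outside both lower bounds.
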